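# Persistence of Incremental Stability under Small Time–Varying Delay Perturbations: An Exact Criterion for Lipschitz Systems with Additive Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Incremental input–delay–to–state stability (δ–IDSS) is the hypothesis under which symbolic models are built for nonlinear systems with unknown time–varying delays. We ask whether a system that is incrementally exponentially stable at a constant delay remains so when the delay varies in a sufficiently narrow interval. The answer is negative even in dimension one. For globally Lipschitz systems with an unrestricted additive input, and delay rates bounded by $d<1$, we give a necessary and sufficient condition. As the interval shrinks, the incremental growth rate converges to that of a family of linear constant–delay systems which still depends on $d$. For a positive nominal delay this yields a positive critical rate separating persistence from loss of exponential δ–IDSS. For monotone networks the condition reduces to linear inequalities. If the vector field is continuously differentiable and trajectories are uniformly bounded and uniformly Lipschitz, stability persists for every rate bound. An example shows that neither differentiability nor the bounds on trajectories can be dropped.

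**keywords:** Time–delay systems, incremental input–delay–to–state stability, time–varying delays, delay margin, averaging, symbolic models.

## 1. Introduction

Incremental stability [Ang02] requires trajectories driven by the same input to approach each other. For time–delay systems it is used in symbolic control [PPDT10], in networks with delayed communication [WS06] and in reservoir computing [CABM26]. Pola, Pepe and Di Benedetto [PPD10] extended the symbolic models of [PPDT10] from a known constant delay to an unknown delay with values in a given interval and rate at most $d<1$. To do so they replaced incremental input–to–state stability by δ–IDSS, which also compares trajectories generated by different delay signals.

This raises the question studied here. *Suppose a system is incrementally exponentially stable at a constant delay $h$. Is it δ–IDSS once the delay interval around $h$ is narrow enough?*

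The theory of equilibria suggests that it should be. Exponential stability of retarded systems tolerates small delay perturbations, because the error $x(t-\Delta(t))-x(t-h)$ is at most $|\Delta(t)-h|$ times the speed of the solution. Results of this type are found in [GHT98, Tee98, KN03]. Sensitivity to arbitrarily small delay changes is usually associated with neutral equations [HV93]. For two trajectories, however, this argument leaves an error proportional to the speed of each trajectory, which need not vanish with their distance.

Sufficient conditions for incremental stability of delay systems are given in [PPDT10, PPD10, CPR13, NT18]. It is also known that some stability tests do not carry over to incremental stability [KS02]. We are not aware of earlier work that decides whether incremental stability has a positive delay margin.

The margin can be zero. Consider
$$\dot x(t)=-x(t)-g\,\sigma(x(t))+g\,\sigma(x(t-\Delta(t)))+w(t),\qquad g>0,\tag{1.1}$$
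with $\sigma(s)=\max\{s,0\}$ or $\sigma(s)=\tanh s$. This system is input–to–state stable (ISS) for all bounded time–varying delays, and incrementally exponentially stable for every constant delay. Yet it is exponentially δ–IDSS on some interval of positive length if and only if $gd<2$. When $gd>2$, delay oscillations of arbitrarily small amplitude produce two distinct periodic responses to one input.

Our main result, Theorem 5.6, treats all globally Lipschitz systems with an unrestricted additive input. It identifies the limit of the incremental growth rate as the delay interval shrinks. The mechanism is as follows. A rapidly oscillating trajectory has a local distribution of values. A constant delay reproduces this distribution $h$ time units later. A delay of rate $d$ can reweight it by factors between $1/(1+d)$ and $1/(1-d)$, however small the amplitude of the delay is. We prove that all such reweightings can be realized and that, in the limit, nothing else matters.

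Several ingredients are classical. Rapid oscillations were used to average nonlinearities in the theory of dither [ZS76], and rapidly varying delays were averaged in [MVN05]. The factor $1-\dot\Delta$ is familiar from $L^2$ estimates of delay operators [KR07]. The separation argument of Section 6.1 is of the kind used for copositive Lyapunov functions [KMS09]. What is new is the constraint linking the distributions one delay apart, and the proof that it gives an exact criterion.

Sections 2 and 3 describe the systems and the stability notion. Section 4 defines the averaged variational system, and Section 5 proves the main result. Section 6 treats monotone networks and smooth systems with bounded trajectories. Section 7 studies (1.1), and Section 8 concludes. Notation is collected in the Appendix.

## 2. Time–Delay Systems with a Perturbed Delay

We study the system
$$\Sigma:\quad\begin{cases}\dot x(t)=f(x(t),x(t-\Delta(t)),v(t))+w(t), & t\ge0\ \text{a.e.},\\ x(t)=\xi(t), & t\in[-\Delta_{\max},0],\end{cases}\tag{2.1}$$
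where $x(t)\in\mathbb R^n$, the initial condition $\xi$ is continuous, and $u=(v,w)$ is the input. A constant input delay, as in [PPD10], only relabels the input and is omitted.

**Assumption (A.0).** The following conditions hold throughout.

- The signal $v$ is any measurable function with values in a nonempty compact set $V\subset\mathbb R^m$. The signal $w$ is any measurable, locally essentially bounded function with values in $\mathbb R^n$.
- There is $\kappa>0$ such that, on $\mathbb R^n\times\mathbb R^n\times V$,
$$\|f(x,y,v)-f(x',y',v')\|\le\kappa(\|x-x'\|+\|y-y'\|+\|v-v'\|).$$
- The delay belongs to the set $\mathcal D(h,\eta,d)$ of nonnegative $C^1$ functions on $[0,\infty[$ with $|\Delta-h|\le\eta$ and $|\dot\Delta|\le d$. Here $h,\eta\ge0$, $d\in[0,1[$ and $\Delta_{\max}=h+\eta$.

If $p$ and $p+z$ are solutions with the same input and delay, then $z$ solves the *error equation*
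$$\dot z(t)=f\big(p(t)+z(t),(p+z)(t-\Delta(t)),v(t)\big)-f\big(p(t),p(t-\Delta(t)),v(t)\big).\tag{2.2}$$
Conversely, every locally Lipschitz $p$ solves (2.1) for a suitable $w$. If $z$ solves (2.2), then $p+z$ solves (2.1) with the same $w$.

We often use Gronwall's inequality in the form
$$\|\dot z(t)\|\le2\kappa\|z_t\|_\infty+E\ \text{ a.e.}\quad\Longrightarrow\quad\|z_t\|_\infty\le(\|z_0\|_\infty+Et)e^{2\kappa t}.\tag{2.3}$$

## 3. Exponential Incremental Input–Delay–to–State Stability

**Definition 3.1.** System $\Sigma$ is *exponentially δ–IDSS* on $\mathcal D(h,\eta,d)$ if there are $M,\alpha,\gamma>0$ such that any two solutions $x^i=x(\cdot,\xi_i,u_i,\Delta_i)$ with delays in this set satisfy
$$\|x^1_t-x^2_t\|_\infty\le Me^{-\alpha t}\|\xi_1-\xi_2\|_\infty+\gamma\|u_1-u_2\|_{[0,t]}+\gamma L\|\Delta_1-\Delta_2\|_{[0,t]}\tag{3.1}$$
whenever $x^1$ is $L$–Lipschitz on $[-\Delta_{\max},t]$. If $\Delta_1=\Delta_2$, the last term is zero and no Lipschitz condition is imposed.

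Under the assumptions of [PPD10], all solutions share a bound and a Lipschitz constant [PPD10, Lemma 3.5]. Then (3.1) gives the δ–IDSS inequality of that paper, with exponential decay and linear gains.

**Definition 3.2.** The *incremental growth rate* $\Lambda(h,\eta,d)$ is the infimum of the reals $\lambda$ for which there is $M$ such that
$$\|x(t,\xi_1,u,\Delta)-x(t,\xi_2,u,\Delta)\|\le Me^{\lambda t}\|\xi_1-\xi_2\|_\infty\tag{3.2}$$
for all $t\ge0$, all $\xi_1,\xi_2,u$ and all $\Delta\in\mathcal D(h,\eta,d)$.

The rate $\Lambda$ is nondecreasing in $\eta$ and $d$. Incremental exponential stability at the constant delay $h$ means $\Lambda(h,0,0)<0$.

**Lemma 3.3.** *System $\Sigma$ is exponentially δ–IDSS on $\mathcal D(h,\eta,d)$ if and only if $\Lambda(h,\eta,d)<0$.*

*Proof.* Necessity is immediate. For sufficiency, choose $T$ such that (3.2) halves the distance between states in time $T$. On $[0,t]$, the function $x^1$ solves (2.1) with delay $\Delta_2$ and input $(v_2,w_2+e)$, where
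$$\|e\|_{[0,t]}\le E:=(1+\kappa)\|u_1-u_2\|_{[0,t]}+\kappa L\|\Delta_1-\Delta_2\|_{[0,t]}.\tag{3.3}$$
Put $N_k=\|x^1_{kT}-x^2_{kT}\|_\infty$. Compare both solutions with the one that starts from $x^1_{kT}$ and is driven by $u_2,\Delta_2$. The classes of inputs and delays are shift invariant, so (2.3) gives
$$N_{k+1}\le N_k/2+ETe^{2\kappa T}\qquad\text{when }(k+1)T\le t.$$
Iterating, and using (2.3) on the last incomplete interval, proves (3.1). ∎

## 4. The Averaged Variational System

Let $\Omega$ be the Borel set of triples $(x,y,v)$ such that $f(\cdot,\cdot,v)$ is Fréchet differentiable at $(x,y)$. On $\Omega$ write $Df=(f_x,f_y)$. Both blocks have norm at most $\kappa$. By Rademacher's theorem, for each $v$ we have $(x,y,v)\in\Omega$ for almost every $(x,y)$.

Let $\mathcal P$ be the set of Borel probability measures $\mu$ concentrated on $\Omega$ whose marginals $\mu^x$ and $\mu^y$ are absolutely continuous. It contains $m\otimes m'\otimes\delta_v$ for all absolutely continuous probability measures $m,m'$ and all $v\in V$.

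**Definition 4.1.** A pair $(m,m')$ of probability measures on $\mathbb R^n$ is *$d$–compatible* if
$$(1-d)\,m'\le m\le(1+d)\,m'.$$
An *$(h,d)$–path* is a map $t\mapsto\mu_t\in\mathcal P$, $t\ge0$, such that:

- (i) for some $\ell>0$ with $h\in\ell\mathbb Z$, the map is constant on each *cell* $[i\ell,(i+1)\ell[$;
- (ii) the pair $(\mu^x_{t-h},\mu^y_t)$ is $d$–compatible for every $t\ge h$.

**Definition 4.2.** The *averaged variational system* of a path is
$$\dot z(t)=A(t)z(t)+B(t)z(t-h),\qquad (A(t),B(t))=\int Df\,d\mu_t.\tag{4.1}$$
We denote by $\lambda^*(h,d)$ the infimum of the reals $\lambda$ for which there is $M$ such that
$$\|z(t)\|\le Me^{\lambda t}\|z_0\|_\infty,\qquad t\ge0,\tag{4.2}$$
for all $(h,d)$–paths and all solutions of (4.1).

System (4.1) is linear, has constant delay and does not involve $\eta$. We pass to limits by means of the following standard averaging statement.

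**Lemma 4.3.** *Let $F_j,F:[0,T]\times\mathbb R^n\times\mathbb R^n\to\mathbb R^n$ be measurable in $t$, $\kappa$–Lipschitz in each other argument, and zero when both of these vanish. Let $\Delta_j,\Delta:[0,T]\to[0,\Delta_{\max}]$ be continuous, with $\Delta_j\to\Delta$ uniformly. Suppose that*
$$\int_0^tF_j(s,a,b)\,ds\to\int_0^tF(s,a,b)\,ds\qquad\text{for all }t,a,b.$$
*Then, for a fixed continuous initial condition, the solutions of $\dot z_j(t)=F_j(t,z_j(t),z_j(t-\Delta_j(t)))$ converge uniformly to the solution of $\dot z(t)=F(t,z(t),z(t-\Delta(t)))$.*

*Proof.* By (2.3), the $z_j$ are uniformly bounded and uniformly Lipschitz on $[0,T]$. Let $z$ be the uniform limit of a subsequence. Along it, $(z_j(s),z_j(s-\Delta_j(s)))$ converges uniformly to $(z(s),z(s-\Delta(s)))$, which is a uniform limit of step functions. The assumed convergence holds with $(a,b)$ replaced by a step function of $s$. The Lipschitz bound therefore lets us pass to the limit in the integral equation. Uniqueness identifies $z$, so the whole sequence converges. ∎

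## 5. Persistence of δ–IDSS

### 5.1 Realization of paths by small delay oscillations

**Lemma 5.1.** *Suppose (3.2) holds on $\mathcal D(h,\eta,d)$ with constants $M,\lambda$. Let $p$ be piecewise constant, and let $\Delta\ge0$ be $d$–Lipschitz with $|\Delta-h|\le\eta$. Then every solution of (2.2) satisfies (4.2) with the same constants.*

*Proof.* For locally Lipschitz $p$ and $\Delta\in\mathcal D(h,\eta,d)$ this is (3.2). Mollifying $\Delta$ and applying Lemma 4.3 extends it to $d$–Lipschitz delays.

Next, approximate a piecewise constant $p$ by locally Lipschitz functions, locally boundedly and pointwise off its jumps. Since $d<1$, the map $t\mapsto t-\Delta(t)$ meets each jump at most once. Dominated convergence and Lemma 4.3 give the claim. ∎

The next lemma turns compatible measures into waveforms and changes of time.

**Lemma 5.2.** *Let $\mu_0,\dots,\mu_K\in\mathcal P$, with $(\mu^x_{k-1},\mu^y_k)$ $d$–compatible for $1\le k\le K$. Then there exist*

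- *step functions $P_{-1},\dots,P_K:[0,1[\,\to\mathbb R^n$ and $v_0,\dots,v_K:[0,1[\,\to V$,*
- *piecewise linear homeomorphisms $R_0,\dots,R_K$ of $[0,1]$ with slopes in $[1-d,1+d]$,*

*such that, for $0\le k\le K$, the step function $S_k=(P_k,\,P_{k-1}\circ R_k,\,v_k)$ has values in $\Omega$ and*
$$\int_0^1Df(S_k(\theta))\,d\theta=\int Df\,d\mu_k.$$

*Proof.* For $k\ge1$, let $\rho_k$ be a version of $d\mu^x_{k-1}/d\mu^y_k$ with values in $[1-d,1+d]$. Put $\rho_0=1$.

We define random variables backwards in $k$. Draw $(X_K,X_{K-1},Y_K)$ with law $\mu_K$. For $k=K-1,\dots,0$, given the variables already drawn, draw $(X_{k-1},Y_k)$ from the conditional law of $(y,v)$ given $x=X_k$ under $\mu_k$. Define positive weights by
$$W_K=1,\qquad W_{k-1}=W_k\,\rho_k(X_{k-1}).$$
We claim that, for bounded Borel $\varphi$ and $0\le k\le K$,
$$\mathbb E[W_k\,\varphi(X_k,X_{k-1},Y_k)]=\int\varphi\,d\mu_k.\tag{5.1}$$
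This holds for $k=K$. If it holds for some $k\ge1$, then for bounded Borel $\psi$,
$$\mathbb E[W_{k-1}\psi(X_{k-1})]=\int\rho_k\psi\,d\mu_k^y=\int\psi\,d\mu^x_{k-1}.$$
The weight $W_{k-1}$ is determined before $(X_{k-2},Y_{k-1})$ is drawn, so conditioning gives (5.1) for $k-1$.

It follows that all weights have mean one and that all triples lie in $\Omega$ almost surely.

The mean of a bounded finite–dimensional random vector lies in the convex hull of its values on any event of probability one. Apply this to the vector formed by all the $W_k$ and all the $W_kDf(X_k,X_{k-1},Y_k)$. We obtain outcomes $\omega_1,\dots,\omega_q$, whose triples lie in $\Omega$, and probabilities $\pi_1,\dots,\pi_q>0$ that reproduce all these means.

For each $k=-1,\dots,K$, partition $[0,1[$ into consecutive half–open intervals $J_{k,l}$ of lengths $\pi_lW_k(\omega_l)$. On $J_{k,l}$ put $P_k=X_k(\omega_l)$. For $k\ge0$, also put $v_k=Y_k(\omega_l)$ there, and let $R_k$ map $J_{k,l}$ affinely and increasingly onto $J_{k-1,l}$. Its slope is $W_{k-1}(\omega_l)/W_k(\omega_l)\in[1-d,1+d]$. The integral identity follows from (5.1). ∎

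**Proposition 5.3.** *Suppose that $\eta>0$, or that $h>0$ and $\eta=d=0$. If (3.2) holds on $\mathcal D(h,\eta,d)$, then (4.2) holds for all $(h,d)$–paths with the same constants. In particular, $\lambda^*(h,d)\le\Lambda(h,\eta,d)$.*

*Proof.* *Case $h>0$.* Fix a path with cell length $\ell$, and an integer $K\ge 0$. For each cell $I\subset[0,h[$, apply Lemma 5.2 to the values of the path on $I,I+h,\dots,I+Kh$.

Divide each cell $I+kh$, $-1\le k\le K$, into $j$ equal intervals. On such an interval, with left endpoint $\tau$, write $t=\tau+\theta\ell/j$ and put $p(t)=P_k(\theta)$. For $k\ge0$, also put
$$v(t)=v_k(\theta),\qquad\Delta(t)=h+(\theta-R_k(\theta))\,\ell/j.$$
Extend $p$ and $v$ by constants, and $\Delta$ by $h$. Then $\Delta$ is $d$–Lipschitz and $|\Delta-h|\le d\ell/j$, so Lemma 5.1 applies for large $j$.

Since $t-\Delta(t)=\tau-h+R_k(\theta)\ell/j$, we have
$$(p(t),p(t-\Delta(t)),v(t))=S_k(\theta).$$
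Thus on $I+kh$ the right–hand side of (2.2), with $(z(t),z(t-\Delta(t)))$ frozen at $(a,b)$, has period $\ell/j$ and mean
$$\bar F(t,a,b)=\int_0^1\big[f(S_k(\theta)+(a,b,0))-f(S_k(\theta))\big]\,d\theta.$$
Let $j\to\infty$. By Lemma 4.3, solutions of $\dot z(t)=\bar F(t,z(t),z(t-h))$ satisfy (4.2) on $[0,(K+1)h]$.

By scaling, the same holds with $\bar F$ replaced by $\varepsilon^{-1}\bar F(t,\varepsilon a,\varepsilon b)$. Each $S_k$ takes finitely many values, all in $\Omega$, so these functions converge to $A(t)a+B(t)b$ as $\varepsilon\to0^+$. A second application of Lemma 4.3 gives (4.2) for (4.1), because $K$ is arbitrary.

*Case $h=0$.* For $0<h'<\eta$ and small $\eta'>0$, we have $\mathcal D(h',\eta',d)\subset\mathcal D(0,\eta,d)$. By the first case, (4.2) holds for all $(h',d)$–paths with the given constants.

Take a $(0,d)$–path with cell length $\ell$, fix $\bar v\in V$, and put $h'=\ell/j$. For $i\ge1$, replace $\mu_t$ on $[i\ell,i\ell+h'[$ by
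$$\mu^x_{i\ell}\otimes\mu^x_{(i-1)\ell}\otimes\delta_{\bar v}.$$
The $x$–marginals do not change, and the result is an $(h',d)$–path. Its coefficients differ from the original ones on at most a fraction $1/j$ of each original cell. Let $j\to\infty$ and apply Lemma 4.3 with constant initial conditions. ∎

### 5.2 Approximation of trajectories by paths

**Proposition 5.4.** *For all $h\ge0$ and $d\in[0,1[$, we have $\lim_{\eta\to0^+}\Lambda(h,\eta,d)\le\lambda^*(h,d)$.*

*Proof.* Fix $\lambda^*(h,d)<\lambda<\lambda'$, and let $M$ be a constant for $\lambda$ in (4.2). Put $t_0=h+1$ and choose $T\ge t_0$ such that
$$Me^{(2\kappa+|\lambda|)t_0}e^{\lambda T}\le\tfrac12e^{\lambda'(T+t_0)}.\tag{5.2}$$
Let $0<\eta<\ell\le1$, with $h\in\ell\mathbb Z$. Below, $C$ denotes constants depending only on $\kappa,h,d,T$.

Consider a solution $z$ of (2.2), with $p$ continuous and $\Delta\in\mathcal D(h,\eta,d)$. Shift time so that it starts at $-t_0$, from a state of norm $N>0$. We shall prove
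$$\|z(t)\|\le N\big(Me^{2\kappa t_0}e^{\lambda t}+C(\ell+\eta/\ell)\big),\qquad0\le t\le T.\tag{5.3}$$
We may assume $\Delta>0$ everywhere: otherwise replace it by $(1-\varepsilon)\Delta+\varepsilon(h+\eta)$ and use Lemma 4.3. By (2.3), $z$ is bounded by $CN$ and is $CN$–Lipschitz on $[-t_0,T+1]$.

*Step 1: aligning the delay with the cells.* We construct a Borel map $R$ on $[0,\infty[$ with the following properties on each cell $I$.

- (a) $R(I)\subset I-h$, and for Borel $\varphi\ge0$,
$$(1-d)\int_I\varphi\circ R\le\int_{I-h}\varphi\le(1+d)\int_I\varphi\circ R.$$
- (b) $R(t)=t-\Delta(t)$ outside a subset of $I$ of measure at most $C\eta$.
- (c) $R(t)\ne t$ almost everywhere.

If $d>0$, let $\chi(t)$ be the median of $\Delta(t)-h$ and the two numbers $\pm d\operatorname{dist}(t,\ell\mathbb Z)$. Put $R(t)=t-h-\chi(t)$. The function $\chi$ is $d$–Lipschitz and vanishes on $\ell\mathbb Z$, so (a) follows by change of variables. It equals $\Delta-h$ at distance at least $\eta/d$ from $\ell\mathbb Z$, which gives (b). If $h>0$, then $t-R(t)$ lies between $h$ and $\Delta(t)$. If $h=0$, it equals $\min\{\Delta(t),d\operatorname{dist}(t,\ell\mathbb Z)\}$. This gives (c).

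If $d=0$, the delay is constant. Let $R(t)$ be the point of $I-h$ congruent to $t-\Delta$ modulo $\ell$. This map preserves measure, which gives (a). Properties (b) and (c) follow from $\Delta>0$ and $|\Delta-h|\le\eta<\ell$.

*Step 2: constructing a path.* Let $s$ be uniform in $[0,1]$. Independently, let $(c_0,c_1)$ be uniform in $[-N\ell,N\ell]^{2n}$. Consider the random curve
$$q(t)=p(t)+s\,z(t)+c_0+c_1t.$$
If $R(t)\ne t$, the pair $(q(t),q(R(t)))$ is an invertible affine function of $(c_0,c_1)$ for each $s$. It therefore has a density, and $(q(t),q(R(t)),v(t))\in\Omega$ almost surely.

On a cell $I$, let $\mu_t$ be the law of $(q(\theta),q(R(\theta)),v(\theta))$, where $\theta$ is uniform in $I$ and independent of $q$. By (c), $\mu_t\in\mathcal P$. Applying (a) to $\varphi(t)=\mathbb P(q(t)\in G)$, for Borel sets $G$, shows that $\mu$ is an $(h,d)$–path. Its coefficients $A,B$ are the cell averages of
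$$(\hat A(t),\hat B(t))=\mathbb E\,Df(q(t),q(R(t)),v(t)).$$

*Step 3: comparison.* For almost every $t$, Fubini's theorem and the fundamental theorem of calculus in $s$ give
$$\hat A(t)z(t)+\hat B(t)z(R(t))=\mathbb E\Big[f(q(t),q(R(t)),v(t))\Big]_{s=0}^{s=1}.$$
For $t\le T$ with $R(t)=t-\Delta(t)$, the right–hand side is within $CN\ell$ of $\dot z(t)$. At the remaining times both are bounded by $CN$. By (b),
$$\int_0^T\|\dot z-\hat Az-\hat B\,(z\circ R)\|\le CN(\ell+\eta/\ell).$$

On a cell with left endpoint $\tau$, the value $z(t)$ is within $CN\ell$ of $z(\tau)$. Both $z(R(t))$ and $z(t-h)$ are within $CN\ell$ of $z(\tau-h)$. Moreover, $\hat A-A$ and $\hat B-B$ have zero mean on the cell. Hence the integral of
$$\hat Az+\hat B\,(z\circ R)-Az-Bz(\cdot-h)$$
has norm at most $CN\ell^2$ over a whole cell, and at most $CN\ell$ over part of one. Summing over cells, for $0\le t\le T$,
$$\Big\|z(t)-z(0)-\int_0^t\big(Az+Bz(\cdot-h)\big)\Big\|\le CN(\ell+\eta/\ell).$$
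By Gronwall's inequality, $z$ stays within $CN(\ell+\eta/\ell)$ of the solution of (4.1) with initial condition $z|_{[-h,0]}$. That initial condition has norm at most $Ne^{2\kappa t_0}$, so (5.3) follows.

Finally, choose $\ell$ and then $\eta$ so small that $C(\ell+\eta/\ell)\le\frac12e^{\lambda'(T+t_0)}$. By (5.2) and (5.3), every time interval of length $T+t_0$ multiplies the norm of the state of (2.2) by at most $e^{\lambda'(T+t_0)}$. Iteration and (2.3) give $\Lambda(h,\eta,d)\le\lambda'$. ∎

### 5.3 Main Result

It remains to control the dependence on the rate bound.

**Lemma 5.5.** *If $h>0$ and $\lambda^*(h,d)<0$, then $\lambda^*(h,d')<0$ for some $d'\in\,]d,1[$.*

*Proof.* Choose an integer $K\ge1$ such that $\|z_{Kh}\|_\infty\le\frac14\|z_0\|_\infty$ for all solutions of (4.1) along $(h,d)$–paths. Let $\mu$ be an $(h,d')$–path, with $d'>d$. Put $\nu_t=\mu_t$ for $t<h$, and recursively
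$$d\nu_t(x,y,v)=\frac{d\nu^x_{t-h}}{d\mu^y_t}(y)\,d\mu_t(x,y,v),\qquad t\ge h.$$
By induction on $k$, these are well–defined elements of $\mathcal P$, they satisfy $\nu^y_t=\nu^x_{t-h}$, and
$$(1-d')^k\mu_t\le\nu_t\le(1+d')^k\mu_t,\qquad t\in[kh,(k+1)h[.$$

For $t<Kh$, put $\tilde\mu_t=(1-\theta)\mu_t+\theta\nu_t$, where
$$\theta=1\ \text{ if }d=0,\qquad\theta=\frac{d'-d}{d(1-d')^K}\ \text{ if }d>0.$$
For $d'$ close to $d$ we have $\theta\le1$. In both cases, for $h\le t<Kh$,
$$|\tilde\mu^x_{t-h}-\tilde\mu^y_t|\le(1-\theta)d'\mu_t^y\le d\big(1-\theta+\theta(1-d')^K\big)\mu^y_t\le d\,\tilde\mu^y_t.$$
Setting $\tilde\mu_t=\tilde\mu^x_{t-h}\otimes\tilde\mu^x_{t-h}\otimes\delta_{\bar v}$ for $t\ge Kh$, with $\bar v\in V$, makes $\tilde\mu$ an $(h,d)$–path.

On $[0,Kh[$, its coefficients differ from those of $\mu$ by at most $\kappa\theta((1+d')^K-1)$. This bound is independent of $\mu$ and tends to zero as $d'\downarrow d$. For $d'$ close to $d$, Gronwall's inequality thus gives $\|z_{Kh}\|_\infty\le\frac12\|z_0\|_\infty$ along all $(h,d')$–paths. A path shifted by $Kh$ is again a path, so $\lambda^*(h,d')<0$. ∎

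**Theorem 5.6.** *Let $\Sigma$ satisfy (A.0).*

*(i) For every $h\ge0$ and $d\in[0,1[$,*
$$\lim_{\eta\to0^+}\Lambda(h,\eta,d)=\lambda^*(h,d).$$
*System $\Sigma$ is exponentially δ–IDSS on $\mathcal D(h,\eta,d)$ for some $\eta>0$ if and only if $\lambda^*(h,d)<0$.*

*(ii) If $h>0$, then $\Lambda(h,0,0)=\lambda^*(h,0)$. If this number is negative, there is a critical rate $d_*\in\,]0,1]$ such that the equivalent conditions in (i) hold exactly for $d<d_*$.*

*Proof.* Part (i) follows from Propositions 5.3 and 5.4, Lemma 3.3 and the monotonicity of $\Lambda$ in $\eta$.

For $h>0$, the two propositions give
$$\lambda^*(h,0)\le\Lambda(h,0,0)\le\lim_{\eta\to0^+}\Lambda(h,\eta,0)\le\lambda^*(h,0).$$
The rate $\lambda^*(h,d)$ is nondecreasing in $d$. If it is negative at $d=0$, the set where it is negative is an interval containing $0$. By Lemma 5.5, this interval has no largest element. ∎

**Remark 5.7.** The spline construction of [PPD10] also assumes a bound $M_D$ on the second derivative of the delay. If $\dot\Delta$ is $M_D$–Lipschitz and $|\Delta-h|\le\eta$ on $[0,\infty[$, Taylor's formula gives $|\dot\Delta|\le2\sqrt{M_D\eta}$. By Theorem 5.6(ii), incremental exponential stability at $h>0$ always persists for such delays when $\eta$ is small.

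**Remark 5.8.** Part (ii) fails at $h=0$. Take $n=1$ and
$$f(x,y)=-x+4\min\{\max\{x,0\},\max\{-y,0\}\}.$$
Since $f(x,x)=-x$, we have $\Lambda(0,0,0)=-1$. Let $\mu$ be uniform on two small equal squares centered at $(1,-2)$ and $(-2,1)$. Its marginals agree, and it gives $A=1$ and $B=0$. Hence $\Lambda(h,0,0)\ge1$ for every $h>0$. Here every positive constant delay destroys incremental exponential stability.

## 6. Two Classes of Systems

### 6.1 Monotone networks

Suppose that
$$f(x,y)=\sum_{j=1}^n\big(a_j(x_j)+b_j(y_j)\big),\tag{6.1}$$
where $a_j,b_j:\mathbb R\to\mathbb R^n$ are Lipschitz and:

**(A.1)** All components of $b_j$ are nondecreasing, and so are all components of $a_j$ except possibly the $j$–th.

This class includes compartmental systems with delayed transfers and neural networks with excitatory couplings. For almost all $(s,s')\in\mathbb R^2$, define
$$\Gamma_j(s,s')=\tfrac12\big[(1-d)a_j'(s)+b_j'(s)+(1+d)a_j'(s')+b_j'(s')\big].$$

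**Theorem 6.1.** *Let $\Sigma$ satisfy (A.0), (6.1) and (A.1), and let $h\ge0$. Then $\Sigma$ is exponentially δ–IDSS on $\mathcal D(h,\eta,d)$ for some $\eta>0$ if and only if there is $c\in\mathbb R^n$, with positive entries, such that*
$$c^T\Gamma_j(s,s')\le-1\qquad\text{for all }j\text{ and almost all }(s,s').\tag{6.2}$$
*In particular, the condition does not depend on $h$.*

*Proof.* By Theorem 5.6 it suffices to show that (6.2) is equivalent to $\lambda^*(h,d)<0$. Along every path, $A(t)$ has nonnegative off–diagonal entries and $B(t)\ge0$. Hence (4.1) preserves nonnegativity, also under nonnegative forcing.

*Sufficiency.* Fix a path and a time $t$. By compatibility, $\mu^x_t=(1+d\chi)\mu^y_{t+h}$ for a function $\chi$ with $|\chi|\le1$ and zero mean under $\mu^y_{t+h}$. The probability measures $m^\pm=(1\pm\chi)\mu^y_{t+h}$ satisfy
$$\mu^x_t=\tfrac12\big((1-d)m^-+(1+d)m^+\big),\qquad\mu^y_{t+h}=\tfrac12(m^-+m^+).\tag{6.3}$$
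Thus column $j$ of $A(t)+B(t+h)$ is the mean of $\Gamma_j$ under $m_j^-\otimes m_j^+$, where $m_j^\pm$ are the $j$–th marginals.

By (6.2), there is $\varepsilon>0$, independent of the path, such that $c^T(\varepsilon I+A(t)+e^{\varepsilon h}B(t+h))\le0$. For a nonnegative solution put
$$\Phi(t)=e^{\varepsilon t}c^Tz(t)+\int_{t-h}^te^{\varepsilon(s+h)}c^TB(s+h)z(s)\,ds.$$
Then
$$\dot\Phi(t)=e^{\varepsilon t}c^T\big(\varepsilon I+A(t)+e^{\varepsilon h}B(t+h)\big)z(t)\le0,$$
which gives (4.2) with $\lambda=-\varepsilon$. A general initial condition is handled by splitting it into positive and negative parts.

*Necessity.* Let $\mathcal K_j$ be the closure of the set of means of $\Gamma_j$ under products of two absolutely continuous probability measures. It is compact. It is convex because $\Gamma_j$ is the sum of a function of $s$ and a function of $s'$. Let $\mathcal K$ be the convex hull of $\bigcup_j\mathcal K_j$.

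If $\mathcal K$ misses the nonnegative orthant, strict separation gives $c\ge0$ with $\max_{\gamma\in\mathcal K}c^T\gamma<0$. Perturbing and rescaling $c$ yields (6.2).

Otherwise, there are $\gamma_j\in\mathcal K_j$ and a probability vector $\zeta$ with $\sum_j\zeta_j\gamma_j\ge0$. Approximate each $\gamma_j$ by the mean of $\Gamma_j$ under some $m_j^-\otimes m_j^+$, and put $m^\pm=\bigotimes_jm_j^\pm$. The product of the two measures in (6.3) defines a constant $(h,d)$–path.

Along a subsequence of such approximations, the coefficients converge to matrices $A,B$ with the same sign pattern and with $(A+B)\zeta\ge0$. If $\lambda^*(h,d)<0$, the limit system is exponentially stable by Lemma 4.3. But its solution with constant initial condition $\zeta$ satisfies $z(t)\ge\zeta$, since $z-\zeta$ has zero initial condition and nonnegative forcing. This is a contradiction. ∎

### 6.2 Smooth systems with bounded trajectories

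The oscillations used in Proposition 5.3 become faster as $\eta$ decreases. If speeds are bounded, their amplitude must shrink, and a continuous Jacobian is then almost constant over them.

**Theorem 6.2.** *Let $\Sigma$ satisfy (A.0), with $h\ge0$ and $\Lambda(h,0,0)<0$. Suppose that $f_x$ and $f_y$ exist everywhere and are continuous. For all $B_X,L>0$ there is $\eta>0$ such that (3.1) holds for all pairs of solutions that are bounded by $B_X$, are $L$–Lipschitz on $[-\Delta_{\max},\infty[$, and have delays in $\mathcal D(h,\eta,d)$. Neither $\eta$ nor the constants depend on $d$.*

*If $f_x,f_y$ are moreover globally Lipschitz in $y$, uniformly in $(x,v)$, one can take $\eta=c/(1+L)$, with $c>0$ independent of $B_X$ and $L$.*

*Proof.* Let $\omega\le2\kappa$ be a modulus of continuity of $f_x,f_y$ in $y$ on the set $\|x\|,\|y\|\le3B_X$, $v\in V$. Put $p=x^2$ and $z=x^1-x^2$. Then $z$ solves (2.2), with $v=v_2$ and $\Delta=\Delta_2$, up to a forcing bounded by the number $E$ in (3.3).

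In this equation, first replace $z(t-\Delta(t))$ by $z(t-h)$. Then replace $p(t-\Delta(t))$ by $p(t-h)$ in both terms. By the integral mean value formula, the right–hand side changes by at most
$$\kappa\|z(t-\Delta(t))-z(t-h)\|+2\omega(L\eta)\|z_t\|_\infty.\tag{6.4}$$

Let $\eta\le1$ and $t_0=h+1$. Shift time so that $z$ starts at $-t_0$ from a state of norm $N$. For fixed $T$, (2.3) bounds $z$ and $\dot z$ by $C(N+E)$ on $[-t_0,T]$. So (6.4) is at most $C(\eta+\omega(L\eta))(N+E)$ on $[0,T]$.

Compare $z$ with the solution of (2.2) that has the same $p$ and $v$, the constant delay $h$, and initial condition $z|_{[-h,0]}$. Since $\Lambda(h,0,0)<0$, we can fix $T\ge t_0$, depending only on $f$ and $h$, so that this solution is bounded by $(N+t_0E)/4$ on $[T-t_0,T]$. Then (2.3) gives
$$\|z_T\|_\infty\le\big(\tfrac14+C(\eta+\omega(L\eta))\big)N+CE,$$
with $C$ independent of $B_X,L,d,\eta$.

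Choose $\eta$ so that the coefficient of $N$ is at most $1/2$, and iterate as in Lemma 3.3. If $\omega$ has a linear bound independent of $B_X$, then $\eta=c/(1+L)$ suffices. ∎

## 7. An illustrative example

We return to (1.1), with $\sigma(s)=\max\{s,0\}$ or $\sigma(s)=\tanh s$. Since $\sigma$ is nondecreasing and $1$–Lipschitz,
$$\tfrac{d}{dt}|x(t)|\le-(1+g)|x(t)|+g\|x_t\|_\infty+|w(t)|\quad\text{a.e.}$$
Halanay's inequality [Hal66] then gives $|x(t)|\le e^{-\alpha t}\|\xi\|_\infty+\|w\|_{[0,t]}$, where $\alpha>0$ solves $\alpha+ge^{\alpha\Delta_{\max}}=1+g$. So the system is ISS for every gain, delay interval and rate bound.

The system has the form (6.1), with
$$\Gamma_1(s,s')=-1+\tfrac{gd}{2}\big(\sigma'(s)-\sigma'(s')\big).$$
For both nonlinearities, $\sigma'$ has essential infimum $0$ and essential supremum $1$. By Theorem 6.1, exponential δ–IDSS holds for some $\eta>0$ exactly when $gd<2$. Taking $d=0$ shows incremental exponential stability for every constant delay. The critical rate is
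$$d_*=\min\{1,2/g\},$$
so every value in $]0,1]$ occurs.

For $gd>2$, even convergence of trajectories fails.

**Proposition 7.1.** *Let $h>0$, $d<1$ and $gd>2$. There are $c,C>0$ such that, for every sufficiently small $\eta>0$, some smooth periodic delay $\Delta\in\mathcal D(h,\eta,d)$ and some smooth periodic input $w$ give two periodic solutions $x^1,x^2$ of (1.1) with the following properties.*

*(i) For $\sigma(s)=\max\{s,0\}$ and any prescribed $B>0$, we have $|w|,|x^i|,|\dot x^i|\le B$ and $x^1-x^2\ge cB\eta$.*

*(ii) For $\sigma=\tanh$, we have $|x^i|\le C$, $\ |w|,|\dot x^i|\le C/\eta$, and $x^1-x^2\ge c$.*

*Proof.* Choose smooth $1$–periodic functions $D,Q$ with
$$D(0)=0,\qquad|D'|\le d,\qquad0<Q<1,\qquad g\int_0^1QD'>1.$$
This is possible because the integral approaches $d/2$ when $D'$ approximates a square wave of amplitude $d$ and $Q$ approximates the indicator of its positive half.

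Put $\Delta(t)=h+\eta D(t/\eta)$, which lies in $\mathcal D(h,\eta,d)$ for $\eta\le h$. The map $r(t)=t-\Delta(t)$ is an increasing diffeomorphism of $\mathbb R$ with $r(t+\eta)=r(t)+\eta$. Define a smooth $\eta$–periodic function $q$ by $q(r(t))=Q(t/\eta)$. Then $|\dot q|\le C/\eta$. By change of variables, the mean of $q\circ r-q$ is $\int_0^1QD'$.

Let $z$ be the $\eta$–periodic solution of
$$\dot z=-z+g\,(q\circ r-q).\tag{7.1}$$
It satisfies $|z|\le g$ and $|\dot z|\le2g$, and its mean is $g\int_0^1QD'>1$. Hence $z\ge1$ for small $\eta$.

Suppose that, for some $\rho>0$, smooth $\eta$–periodic functions $x^1,x^2$ satisfy
$$x^1-x^2=\rho z,\qquad\sigma(x^1)-\sigma(x^2)=\rho q.\tag{7.2}$$
Define $w$ so that $x^2$ solves (1.1). By (7.1), $x^1$ solves (1.1) with the same $w$.

In case (i), take $x^1=\rho q>0$ and $x^2=\rho(q-z)<0$. Then (7.2) holds, and $|w|,|x^i|,|\dot x^i|\le C\rho/\eta$. Choose $\rho=B\eta/C$.

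In case (ii), fix $\rho$ so small that $\rho\max Q<2\tanh(\rho/2)$. For $z\ge1$, the map $s\mapsto\tanh(s+\rho z)-\tanh s$ is a diffeomorphism from $]-\infty,-\rho z/2[$ onto $]0,2\tanh(\rho z/2)[$. So (7.2) has a solution $x^2$ that is a smooth function of $(q,z)$ on the compact set $[\min Q,\max Q]\times[1,g]$. This function does not depend on $\eta$, and the stated bounds follow. ∎

In case (i), system (1.1) meets the standing assumptions (A.0) and (A.1) of [PPD10], for any positive bounds on inputs, initial conditions and their derivatives. It is not δ–IDSS for any choice of comparison functions, however narrow the delay interval around $h$. Differentiability therefore cannot be dropped from Theorem 6.2.

Case (ii) shows that the Lipschitz bound on trajectories cannot be dropped either. It also shows that the margin $c/(1+L)$ has the best possible order as $L\to\infty$.

## 8. Conclusion

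For globally Lipschitz systems with an unrestricted additive input, we determined when exponential δ–IDSS holds on a sufficiently narrow delay interval. The condition is uniform exponential stability of the averaged variational systems, and it can be strictly stronger than incremental exponential stability at every constant delay. It is explicit for monotone networks. For continuously differentiable systems with uniformly bounded and uniformly Lipschitz trajectories, incremental exponential stability at the nominal delay is enough.

The sufficiency of the criterion also covers restricted inputs, including $w=0$. Its necessity uses rapidly oscillating additive inputs. We have not addressed inputs held constant over a fixed sampling period, and we do not claim that loss of δ–IDSS rules out symbolic models for such inputs.

## Appendix: Notation

Vectors carry the maximum norm and matrices the induced norm. Inequalities between vectors or matrices are entrywise. The supremum norm of a function is $\|\cdot\|_\infty$, and $\|\cdot\|_{[0,t]}$ is the essential supremum norm on $[0,t]$. The state $x_t$ is the function $\theta\mapsto x(t+\theta)$ on $[-\Delta_{\max},0]$, or on $[-h,0]$ for system (4.1). Piecewise constant functions have finitely many jumps on bounded intervals.

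Inequalities between measures hold on every Borel set. The symbol $|\nu|$ denotes the variation measure of $\nu$, $\delta_v$ the unit mass at $v$, and $\otimes$ the product of measures. For a measure $\mu$ on triples $(x,y,v)$, the laws of the first two entries are $\mu^x$ and $\mu^y$. When $f$ does not depend on $v$, this argument is omitted. Growth rates take values in $[-\infty,\infty[$.
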